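# Derandomizing Transition Matching: When Its Noise Can and Cannot Be Removed

Claude

*Autonomous unpublished manuscript*

## Abstract

Transition Matching (TM) draws fresh noise at every step. Its advantage over Flow Matching (FM) has been attributed to this noise, which restores variance that Euler steps lose on a Gaussian target. This work asks whether a sampler that draws only one seed can do as well with the same number of exact denoiser calls. First, for Gaussian targets it always can. We convert any linear sampler, including TM and DDPM, into an explicit Euler schedule whose error is no larger on any Gaussian, in any $f$-divergence. We also determine all samplers that cannot be improved. Second, for Gaussian mixtures no such conversion exists, even if it may increase the number of calls. On $K$ symmetric modes whose separation ranges over many scales, TM with two outer and $S$ inner steps has total variation error $\mathcal O(1/S)$. Every single-seed linear sampler with a bounded number of calls, however it is tuned, has worst-case error at least $1-1/K-o(1)$. In summary, fresh noise is never needed to preserve a Gaussian variance, but it can be indispensable once the seed has been spent on choosing a mode.

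## 1 INTRODUCTION

Flow Matching (Lipman et al., 2023) moves a Gaussian seed along the conditional mean of the difference latent $V=X_1-X_0$. Transition Matching (Shaul et al., 2025) samples $V$ instead. At each of its $N$ outer steps it draws a new seed and runs an inner flow for $S$ steps.

Kim et al. (2026) analyze this design on Gaussian targets. They obtain KL rates $\mathcal O(1/N^2)$ for FM and $\mathcal O(1/N^2S^2)$ for TM, and credit the gain to stochastic updates. They then treat well-separated mixtures as locally Gaussian. Their comparison changes two things at once, because TM receives both fresh noise and $S$ times as many evaluations.

We separate the two by asking: *can TM be derandomized?* Given a stochastic sampler, we seek a single-seed sampler that makes no more calls and is at least as accurate on every target in a class. This is more demanding than matching a worst-case rate, which is the form of the existing optimality results for Gaussians (Becker et al., 2026). One replacement must win on all targets at once, including those for which the stochastic sampler was tuned.

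Our contributions are the following.

- **Unimodal Gaussian: the noise is removable.** Every linear sampler is dominated on all Gaussians by one Euler schedule with the same number of calls. The undominated $n$-call samplers are parametrized by the $2n+1$ variances at which they are exact (§3; Thm. 1, Cor. 1).
- **Gaussian mixtures: the noise is necessary.** TM samples symmetric mixtures over arbitrarily many scales of separation with a fixed number of calls. No single-seed linear sampler can, and its KL divergence is asymptotically at least $\log K$. For Euler schedules we also give a logarithmic lower bound on the number of steps (§4; Thms. 2–3, Prop. 1).

These results support the conclusion of Kim et al. that TM is favored by separated modes of non-negligible variance. They also show that the part of its advantage which requires noise is invisible in the unimodal case. Earlier work is discussed in §C.

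## 2 OVERVIEW OF SAMPLING FRAMEWORKS

As in Kim et al., all networks are exact. FM and TM commute with translations, and their first evaluation returns the target mean. We therefore center the target $p$ and leave this evaluation out of every count. The *denoiser* at noise variance $\nu>0$ is
$$m_\nu(y)=\mathbb E[X_1\mid X_1+\sqrt\nu\,Z=y],\qquad X_1\sim p,\quad Z\sim\mathcal N(0,I_d).$$

A **linear sampler with $n$ calls** draws finitely many independent seeds $Z_i\sim\mathcal N(0,I_d)$, forms
$$Y_j=\sum_i b_{ji}Z_i+\sum_{l<j}c_{jl}\,m_{\nu_l}(Y_l),\qquad j=1,\dots,n+1,\tag{1}$$
and returns $Y_{n+1}$. The scalars $b_{ji},c_{jl}$ and $\nu_l>0$ are arbitrary but fixed in advance. The sampler is **single-seed** if it uses only $Z_1$. The class contains DDPM, DDIM, and all explicit Runge–Kutta and multistep solvers on fixed grids. Some restriction of this kind is needed for our question, since an arbitrary measurable map can split one seed into two.

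### 2.1 Flow Matching (FM)

On the path $X_t=(1-t)X_0+tX_1$, the velocity field is
$$u_t(x)=\frac{m_{\nu(t)}(x/t)-x}{1-t},\qquad \nu(t)=\frac{(1-t)^2}{t^2}.$$
An **Euler schedule** with $n$ steps is the single-seed sampler
$$x_0=cZ,\qquad x_j=x_{j-1}+h_j\,u_{t_j}(x_{j-1}),\tag{2}$$
where $c\ge0$, $0<t_j<1$ and $0<h_j\le1-t_j$. Ordinary FM is the case $c=1-t_1$, $h_j=t_{j+1}-t_j$, $t_{n+1}=1$. The only added freedom is that the seed scale and step sizes need not be tied to the evaluation times.

### 2.2 Transition Matching (TM)

Consider an outer step from state $x$ at time $t$ to time $t'$, with inner path $V_s=(1-s)V_0+sV$. The variable $W_s=(1-t)V_s+sx$ equals $sX_1+(1-t)(1-s)V_0$, so it is a second Gaussian observation of $X_1$. Multiplying the two likelihoods, as in Holderrieth et al. (2025), gives $\mathbb E[X_1\mid x,W_s]=m_{1/\gamma}(g/\gamma)$, where
$$\gamma=\frac{t^2}{(1-t)^2}+\frac{s^2}{(1-t)^2(1-s)^2},\qquad g=\frac{t\,x}{(1-t)^2}+\frac{s\,W_s}{(1-t)^2(1-s)^2}.$$
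With a fresh seed $\xi$, the inner Euler loop and the outer update become
$$W_0=(1-t)\xi,\qquad W_{s+1/S}=W_s+\frac{m_{1/\gamma}(g/\gamma)-W_s}{S(1-s)},\qquad x'=x+\frac{t'-t}{1-t}(W_1-x).\tag{3}$$
At $t=s=0$ the conditional mean is $0$. Thus TM is a linear sampler with $NS-1$ calls. At $t=0$, its inner loop is $S$-step FM and does not involve $x$.

## 3 UNIMODAL GAUSSIAN TARGET

Let $p=\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, so that $m_\nu(y)=\Sigma(\Sigma+\nu I)^{-1}y$. By induction on (1), the output is $\sum_i(A_i/Q)(\Sigma)Z_i$. Here $Q(\lambda)=\prod_{l=1}^n(\lambda+\nu_l)$, and the $A_i$ are real polynomials of degree at most $n$. The output law is $\mathcal N(0,R(\Sigma))$, with *variance profile*
$$R=\frac{P}{Q^2},\qquad P=\sum_iA_i^2.$$
The *error polynomial* $E=P-\lambda Q^2$ satisfies $R-\lambda=E/Q^2$. It has degree $2n+1$ and leading coefficient $-1$.

Call the sampler *genuinely stochastic* if the $A_i$ are not all scalar multiples of one polynomial. TM with $N,S\ge2$ is genuinely stochastic. Indeed, its first outer step combines $Z$ with an independent $S$-step FM output, so the responses to these two seeds have a nonconstant ratio.

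**Node Schedules.** Take $2n+1$ *nodes* $\sigma_0,\dots,\sigma_{2n}\ge0$, at most one of them zero. Lem. 1 constructs an $n$-step Euler schedule, the *node schedule*, whose output on $\mathcal N(0,\sigma^2)$ has standard deviation
$$\sigma\,\frac{1+b(\sigma)}{1-b(\sigma)},\qquad b(\sigma)=\prod_{j=0}^{2n}\frac{\sigma_j-\sigma}{\sigma_j+\sigma}.\tag{4}$$

**Theorem 1.** *Take any linear sampler with $n$ calls, and let $\lambda_0,\dots,\lambda_{2n}$ be the complex zeros of its error polynomial. At most one of them is $0$. The schedule with nodes $|\lambda_j|^{1/2}$ has a profile $R_*$ satisfying*
$$R_*(\lambda)-\lambda=\theta(\lambda)\,\big(R(\lambda)-\lambda\big),\qquad 0\le\theta(\lambda)\le1,\qquad\text{for all }\lambda>0.\tag{5}$$
*Hence, in every dimension and for every $\Sigma\succ0$, its output is at least as close to $\mathcal N(0,\Sigma)$ in $W_2$ and in every $f$-divergence.*

*If the sampler is genuinely stochastic, then $\theta<1$ everywhere. In that case the KL divergence strictly decreases on every Gaussian that was not already sampled exactly.*

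The proof is given in §A.1. It factors $E$ as $A_F^2-\lambda Q_F^2$, which is the error polynomial of an Euler schedule. Among all ways of writing $E=P-\lambda Q^2$ with $P\ge0$, this one has the largest denominator at every $\lambda>0$, and so the smallest error. Moving the complex zeros to the positive axis reduces the error further.

**The Pareto Front.** Call an $n$-call linear sampler *admissible* if no linear sampler with at most $n$ calls has $\mathrm{KL}(\text{output}\,\|\,p)$ no larger on all Gaussians and smaller on one.

**Corollary 1.** *For $n\ge1$, an $n$-call linear sampler is admissible if and only if its profile is that of a node schedule with $2n+1$ nodes. No genuinely stochastic sampler is admissible.*

The proof is in §A.2. In particular, multistep memory and higher-order stages are also unnecessary on Gaussians.

**Example.** The sampler $m_1(\sqrt2Z_1)+Z_2/\sqrt2$ adds exactly the posterior variance for the target $\mathcal N(0,1)$. Its error polynomial is $-(\lambda-1)(\lambda^2+\frac12\lambda+\frac12)$, so the nodes are $1,2^{-1/4},2^{-1/4}$. The output variances are as follows.

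| Target variance | 0.25 | 1 | 4 |
|---|---|---|---|
| One call with fresh noise | 0.58 | 1 | 1.78 |
| One Euler step from Thm. 1 | 0.27 | 1 | 3.20 |

**Compute Cost.** Thm. 1 is consistent with the Gaussian theorem of Kim et al., where FM makes fewer calls than TM. Charging less for head calls than for backbone calls does not change the conclusion. By (3), an exact head at $t=0$ is the whole FM field, so the replacement can run on one backbone pass and $NS$ head calls.

## 4 MIXTURE OF GAUSSIANS TARGET

Fix distinct $\mu_1,\dots,\mu_K\in\mathbb R^d$, $K\ge2$, and weights $\pi_k>0$ with $\sum_k\pi_k=1$ and $\sum_k\pi_k\mu_k=0$. Consider
$$p_D=\sum_k\pi_k\,\mathcal N(D\mu_k,I_d).$$
Write $q_D$ for a sampler's output law on $p_D$. As in §3, one sampler must serve a family of targets, here a range of separations $D$. This models a conditional generator that uses one schedule for all prompts.

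The mixture is *symmetric* if $\pi_k=1/K$ and a group of orthogonal maps permutes the $\mu_k$ transitively. Two equal modes, a regular polygon and a hypercube are examples.

**Theorem 2.** *Run TM on a symmetric mixture, with outer grid $\{0,L^{-7/8},1\}$ and a fixed number $S\ge8$ of inner steps. Then*
$$\limsup_{L\to\infty}\ \sup_{D\in[L,\,L^{3/2}]}\mathrm{TV}(q_D,p_D)\le\frac{2\sqrt d}{S}.$$

The proof is in §A.3. The first outer step selects a mode while barely shifting the posterior within it. The second fills that mode from a new seed. The next theorem shows that this use of a new seed cannot be imitated.

**Theorem 3.** *Fix any mixture as above, any $n$, and any $\varepsilon>0$. There is $\Lambda<\infty$ such that, for every $L\ge1$ and every single-seed linear sampler with $n$ calls, some $D\in[L,\Lambda L]$ satisfies*
$$\mathrm{TV}(q_D,p_D)\ge1-\pi_{\max}-\varepsilon,\qquad \mathrm{KL}(q_D\,\|\,p_D)\ge\log\frac1{\pi_{\max}}-\varepsilon,$$
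*where $\pi_{\max}=\max_k\pi_k$. The coefficients may be arbitrarily large and may depend on the mixture, $L$ and $\Lambda$.*

These are the errors of a sampler that discards every mode but the heaviest. Taking $L^{1/2}\ge\Lambda$ and $S>4\sqrt d$, the two theorems show that no bound depending only on $S$ and the mixture shape limits the number of calls needed to derandomize TM.

**Why the Seed Is Spent.** The denoiser of $p_D$ is
$$m_\nu(y)=\frac{y+\nu D\sum_kw_k\mu_k}{1+\nu},\qquad w=\operatorname{softmax}_k\Big(\log\pi_k+\frac{D\,\mu_k\cdot y-D^2|\mu_k|^2/2}{1+\nu}\Big).\tag{6}$$
When the softmaxes saturate, a single-seed output that lands on a mode has the form $D\mu_{k(Z)}+\beta Z$. Given the mode, $Z$ is confined to the cell that selected it, so the mode is filled with a truncated Gaussian. Repairing this takes a nonlinear correction of order one. But the nonlinear part of (6) carries a factor $D$, and a bounded number of softmaxes cannot divide by $D$ across many scales. The proof in §A.4 makes this precise.

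**Sharpness.** On a symmetric mixture, let $G(y)=2m_1(y)-y$ and $k(z)=\arg\max_k\mu_k\cdot z$. By joint convexity, the one-call sampler $G(cZ_1)+Z_2$ has KL divergence at most $\frac12\mathbb E|G(cZ_1)-D\mu_{k(Z_1)}|^2$. This tends to $0$ as $c\to\infty$, uniformly on $[L,\Lambda L]$. So a second seed removes the entire loss of $\log K$.

Reusing the seed gives $G(cZ_1)+Z_1$. Inside each cell this map converges locally in $C^1$ to a translation, so its law converges in TV to a density bounded by $Kp_D$. The constant $1-1/K$ in Thm. 3 is therefore attained.

**A Rate for Euler Schedules.** Our proof of Thm. 3 gives no explicit $\Lambda$. For Euler schedules, which suffice for all Gaussians, §A.5 gives an elementary quantitative bound.

**Proposition 1.** *Let $p_D=\frac12\mathcal N(-D,1)+\frac12\mathcal N(D,1)$ and $L\ge4$. If an Euler schedule has $\mathrm{TV}(q_D,p_D)\le1/20$ for all $D\in[L,\Lambda L]$, then it has at least $\lfloor\log_4\Lambda\rfloor/18$ steps.*

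On $[L,L^{3/2}]$, FM therefore needs $\Omega(\log L)$ steps on any time grid. For all large $L$, TM reaches the same accuracy with $N=2$ and $S=50$.

## 5 CONCLUSION

On Gaussians, the noise in TM or any other linear sampler can be removed at no cost, and removing it improves accuracy. On separated mixtures it can replace an unbounded number of calls, because it separates the choice of a mode from the position within that mode.

These results concern exact networks and scalar, non-adaptive coefficients. They do not cover estimation error or heads that factorize over tokens. Thm. 2 also uses symmetric modes and a tuned outer grid. We do not know whether the logarithmic rate of Prop. 1 holds for all single-seed linear samplers.

# APPENDIX

## A PROOFS OF MAIN RESULTS

### A.1 Proof of Thm. 1: Derandomization on Gaussians

Call a real monic polynomial $F$ of degree $2n+1$ *stable* if its zeros have negative real part, except possibly for a simple zero at $0$. Write
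$$F(x)=A_F(x^2)+xQ_F(x^2),$$
so that $Q_F$ is monic of degree $n$. The first part of the next lemma is the classical Hermite–Biehler theorem.

**Lemma 1 (Stable polynomials are Euler schedules).** *If $F$ is stable, then*
$$A_F=c_F\prod_{j=1}^n(\lambda+a_j),\qquad Q_F=\prod_{j=1}^n(\lambda+v_j),\qquad 0\le a_1<v_1<a_2<\dots<a_n<v_n,$$
*with $c_F>0$ unless $F=x$. Some $n$-step Euler schedule outputs $(A_F/Q_F)(\Sigma)Z$ for every $\Sigma$. Moreover,*
$$\frac{A_F(\sigma^2)}{Q_F(\sigma^2)}=\sigma\,\frac{1+b_F(\sigma)}{1-b_F(\sigma)},\qquad b_F(\sigma)=\frac{F(-\sigma)}{F(\sigma)}\in[-1,1)\quad(\sigma>0).\tag{7}$$

*Proof.* The case $F=x$ is trivial. Otherwise $\phi(\omega)=\arg F(i\omega)$ increases strictly on $\omega>0$ to the limit $(2n+1)\pi/2$. It starts from $0$ if $F(0)\ne0$, and from $\pi/2$ if $F(0)=0$. We have
$$A_F(-\omega^2)=|F(i\omega)|\cos\phi(\omega),\qquad \omega\,Q_F(-\omega^2)=|F(i\omega)|\sin\phi(\omega).$$
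The levels $\phi=(j-\frac12)\pi$ and $\phi=j\pi$, for $j=1,\dots,n$, give the interlacing zeros, with $a_1=0$ when $F(0)=0$. The coefficient $c_F$ is minus the sum of the zeros of $F$, so it is positive.

On an eigenvalue $\lambda$, one step of (2) multiplies the state by
$$1+h\,\frac{t\lambda-(1-t)}{t^2\lambda+(1-t)^2}=\frac{t+h}{t}\cdot\frac{\lambda+\sqrt{\nu(t)\nu(t+h)}}{\lambda+\nu(t)}.\tag{8}$$
Choose
$$t_j=\frac1{1+\sqrt{v_j}},\qquad t_j+h_j=\frac1{1+a_j/\sqrt{v_j}},\qquad c=c_F\prod_j\frac{t_j}{t_j+h_j}.$$
Since $0\le a_j<v_j$, we have $0<h_j\le1-t_j$. The product of $c$ and the factors (8) is $A_F/Q_F$. The factors commute, so the steps may be taken in increasing order of time.

Finally, (7) follows by taking the even and odd parts of $F$. The range of $b_F$ follows from $A_F\ge0$ and $Q_F>0$ on $(0,\infty)$. ∎

Taking $F=\prod_j(x+\sigma_j)$ gives the node schedule (4).

*Proof of Thm. 1.* If $E(0)=P(0)=0$, then $P\ge0$ forces $P'(0)=0$. Hence $E'(0)=-Q(0)^2\ne0$, and a zero of $E$ at the origin is simple.

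**Removing common factors.** For $\lambda<0$ we have $E=\sum_iA_i^2+|\lambda|Q^2$. A negative zero of $E$ is therefore a common zero of $Q$ and all the $A_i$. Canceling it leaves $R$ unchanged, lowers $n$ by one, and removes a double zero from $E$. Make all such cancellations, so that $E$ has no negative zero. The canceled zeros are restored in the fourth step.

**Factorization.** Let $z_j$ be the principal square roots of the remaining zeros. They are closed under conjugation and have positive real part, except that one may be $0$. So $F=\prod_j(x+z_j)$ is stable, and $F(x)F(-x)=E(x^2)$. Equivalently,
$$P-\lambda Q^2=E=A_F^2-\lambda Q_F^2.\tag{9}$$

**Comparing denominators.** We claim that $|Q(-a_j)|\le|Q_F(-a_j)|$ for each $j$. If $a_j>0$, evaluating (9) at $-a_j$ gives
$$P(-a_j)+a_jQ(-a_j)^2=a_jQ_F(-a_j)^2,$$
and the claim follows from $P\ge0$. If $a_j=0$, both $P$ and $A_F^2$ vanish to second order at $0$. Differentiating (9) then gives $Q(0)^2=Q_F(0)^2$.

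Put $\Omega=\prod_j(\lambda+a_j)$. The polynomials $Q$, $Q_F$ and $\Omega$ are monic of degree $n$, so
$$\frac Q\Omega=1+\sum_j\frac{\rho_j}{\lambda+a_j},\qquad \frac{Q_F}\Omega=1+\sum_j\frac{\rho_j^F}{\lambda+a_j},\qquad \rho_j^F=\frac{\prod_i(v_i-a_j)}{\prod_{i\ne j}(a_i-a_j)}.$$
By interlacing, the numerator and denominator of $\rho_j^F$ each have $j-1$ negative factors. Thus $\rho_j^F>0$, and the claim says that $|\rho_j|\le\rho_j^F$. It follows that $0<Q\le Q_F$ on $(0,\infty)$, with $Q<Q_F$ throughout unless $Q=Q_F$.

By (9), the profile $R_F=(A_F/Q_F)^2$ satisfies
$$R_F-\lambda=(Q/Q_F)^2\,(R-\lambda).\tag{10}$$
If $Q=Q_F$, then $\sum_iA_i^2=A_F^2$. Each $A_i$ then vanishes at the $n$ points $-a_j$ and is a scalar multiple of $\Omega$. So for a genuinely stochastic sampler, the factor in (10) is less than $1$ everywhere.

**Moving the zeros.** A nonreal pair $z,\bar z$ contributes to $b_F(\sigma)$ the positive factor
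$$\frac{\sigma^2+|z|^2-2\sigma\operatorname{Re}z}{\sigma^2+|z|^2+2\sigma\operatorname{Re}z}\ \ge\ \Big(\frac{|z|-\sigma}{|z|+\sigma}\Big)^2.$$
Replacing the pair by the double node $|z|$ therefore multiplies $b_F(\sigma)$ by a number in $[0,1]$. So does adding a double node for each canceled double zero. These operations produce the nodes in the theorem.

The map $b\mapsto(1+b)/(1-b)$ is nonnegative and increasing on $[-1,1)$, and equals $1$ at $0$. By (7), $R_*$ lies between $R_F$ and $\lambda$. Together with (10), this proves (5).

**Divergences.** In each eigendirection of $\Sigma$, apply the Markov kernel
$$y\mapsto\sqrt{\theta(\lambda)}\,y+\sqrt{(1-\theta(\lambda))\lambda}\;\zeta,\qquad\zeta\sim\mathcal N(0,1).$$
It fixes $\mathcal N(0,\Sigma)$ and sends $\mathcal N(0,R(\Sigma))$ to $\mathcal N(0,R_*(\Sigma))$. Data processing gives the claim for $f$-divergences. The remaining claims follow from (5) and the formulas
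$$W_2^2=\sum_\lambda\big(\sqrt{R(\lambda)}-\sqrt\lambda\big)^2,\qquad \mathrm{KL}=\tfrac12\sum_\lambda\psi\big(R(\lambda)/\lambda\big),\qquad\psi(r)=r-1-\log r,$$
because $\psi$ is strictly monotone on each side of $1$. ∎

### A.2 Proof of Cor. 1: Admissible samplers

Suppose a sampler is admissible. Then Thm. 1 cannot lower its KL divergence on any $\mathcal N(0,\lambda)$, so (5) forces $R=R_*$. Since $E\not\equiv0$, this also rules out $\theta<1$ everywhere.

Conversely, let $R$ be the profile with nodes $\sigma_0,\dots,\sigma_{2n}$. Its error polynomial is $\prod_j(\sigma_j^2-\lambda)$. Suppose a competitor, padded to $n$ calls, has profile $\widetilde R$ with $\psi(\widetilde R/\lambda)\le\psi(R/\lambda)$ for all $\lambda>0$.

Near $\sigma_j^2>0$, this inequality gives $|\widetilde R-\lambda|=\mathcal O(|R-\lambda|)$. The competitor's error polynomial therefore vanishes there to at least the same order. If one node is $0$, then $R\asymp\lambda^2$ as $\lambda\to0$, so $\psi(R/\lambda)=\mathcal O(\log(1/\lambda))$. This forces $\widetilde R(0)=0$.

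By degree, the competitor's error polynomial has exactly the zeros $\sigma_j^2$. Applying Thm. 1 to the competitor returns $R$, so the competitor is nowhere better. ∎

### A.3 Proof of Thm. 2: TM on symmetric mixtures

Let $L\to\infty$, take any $D=D(L)\in[L,L^{3/2}]$, and put $\tau=L^{-7/8}$. Then $\tau D\ge L^{1/8}$ and $\tau^2D\le L^{-1/4}$. Constants below may depend on $S$ and the $\mu_k$.

**The first outer step.** By (3), the state at time $\tau$ is $x=(1-\tau)Z+\tau\widehat X$. Here $\widehat X$ is the $S$-step FM output from an independent seed $\xi$, and (6) gives $|\widehat X|\le C(|\xi|+D)$. The law of $x$ is invariant under the symmetry group, so $k^*=\arg\max_k\mu_k\cdot x$ is uniform.

Put $\gamma=\tau^2/(1-\tau)^2$ and $g=\tau x/(1-\tau)^2$. The $\mu_k$ have equal norms. Hence the posterior of $X_1$ given $x$ has components $\mathcal N(M_k,I_d/(1+\gamma))$, where
$$M_k=\frac{D\mu_k+g}{1+\gamma},\qquad\text{with weights proportional to }\exp\Big(\frac{D\,\mu_k\cdot g}{1+\gamma}\Big).$$

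With probability tending to $1$,
$$|g|\le L^{-1/8},\qquad |(\mu_k-\mu_l)\cdot x|\ge L^{-1/16}\quad\text{for all }k\ne l.\tag{11}$$
The first bound uses $\tau^2D\le L^{-1/4}$. The second uses the independent Gaussian term in $x$. On this event $M_k-D\mu_k\to0$. Since $(1-\tau)^2(1+\gamma)\le1$, the log-odds of $k^*$ against any other component are at least $\tau DL^{-1/16}\ge L^{1/16}$.

**The second outer step.** Fix $x$ satisfying (11), and let the new seed $\xi'$ range over a fixed ball. Observing $W_s=w$ adds $-|w-sM_k|^2/(2B_s)$ to the log-weight of component $k$, where
$$B_s=\frac{s^2}{1+\gamma}+(1-\tau)^2(1-s)^2\ge\frac14\quad\text{for large }L.$$
For $s=0$, this term does not depend on $k$. For $s\ge1/S$ and bounded $w-sM_{k^*}$, it is largest at $k^*$ once $L$ is large. In both cases the other components keep total weight at most $Ke^{-L^{1/16}}$.

On such bounded sets, the inner velocity and its $w$-derivative therefore differ by $\mathcal O(D^2e^{-L^{1/16}})\to0$ from those of the single component $k^*$. For that component, $W_s-sM_{k^*}$ follows a linear recursion whose coefficients converge to those of FM on $\mathcal N(0,I_d)$.

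The output of TM is $W_1$. By induction over the $S$ steps, the map $\xi'\mapsto W_1-D\mu_{k^*}$ converges to $\xi'\mapsto r_S\xi'$. Here $r_S$ is the factor by which $S$-step FM multiplies its seed on $\mathcal N(0,I_d)$. The convergence is in $C^1$ on every ball, uniformly over (11).

By (8) with $\lambda=1$,
$$r_S=\prod_{j=0}^{S-1}\cos(\phi_{j+1}-\phi_j)>0,\qquad\phi_j=\arctan\frac j{S-j}.$$
The limit map is thus invertible. The change-of-variables formula and Scheffé's lemma give convergence in total variation, so
$$\mathrm{TV}\Big(q_D,\ \frac1K\sum_k\mathcal N(D\mu_k,r_S^2I_d)\Big)\to0.$$

**The remaining error.** The increments of $\phi_j$ are at most $2/S$ and sum to $\pi/2$. Hence $r_S^2\ge1-\pi/S$. The derivative of the density of $\mathcal N(0,r^2I_d)$ with respect to $\log r$ has $L^1$ norm $\mathbb E\big||Z|^2-d\big|\le\sqrt{2d}$. For $S\ge8$, this gives
$$\mathrm{TV}\big(\mathcal N(0,r_S^2I_d),\mathcal N(0,I_d)\big)\le\sqrt{d/2}\,|\log r_S|\le\sqrt{d/2}\,\frac{\pi}{2(S-\pi)}\le\frac{2\sqrt d}S.$$
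Convexity of TV completes the proof. ∎

### A.4 Proof of Thm. 3: Single-seed lower bound

A *circuit* with $n$ gates of width $K$ is a function $f(x)$, $x>0$, of the following form. For $j=1,\dots,n$, compute
$$w^{(j)}=\operatorname{softmax}\big(\alpha_j+x\,\alpha_j'+x^2\,T_j(w^{(1)},\dots,w^{(j-1)})\big),$$
and output $f(x)=T(w^{(1)},\dots,w^{(n)})\in\mathbb R$. The parameters are the vectors $\alpha_j,\alpha_j'\in\mathbb R^K$ and the coefficients of the affine maps $T_j$ and $T$.

**Lemma 2 (Circuits cannot divide).** *For all $n,K$ and $\eta\in(0,1)$ there is $C<\infty$ such that every circuit satisfies*
$$\int_0^\infty\mathbf 1\{\eta\le|xf(x)|\le1/\eta\}\,\frac{dx}x\le C.$$

*Proof.* We use the two facts stated in §B. By Fact 1, the set in the integral has a bounded number of components. It suffices to find $M$ such that it never contains an interval $[x_0,Mx_0]$. The function $x_0f(x_0\,\cdot)$ is again a circuit, so we may take $x_0=1$.

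Suppose no $M$ works. Then the following first-order sentence holds in the real exponential field:

> For every $M>1$ there are parameters such that $\eta\le|xf(x)|\le1/\eta$ for all $x\in[1,M]$.

By Fact 2(a), it holds in $\mathbb T$. Take $M=\ell_0$ and corresponding parameters in $\mathbb T$. There are finitely many, so they lie in $\mathbb E_{m-1}$ for some $m\ge1$. We evaluate the circuit at $x=\ell_m\in[1,M]$.

Call $r$ the *exponent* of the monomial $\ell_m^re^g$. Let $\mathcal R\subset\mathbb E_m$ consist of the series whose monomials all have exponent $r\ge0$. Exponents add under multiplication. So $\mathcal R$ is a ring, and it is closed under substituting an infinitesimal element into a real power series. It has three further properties.

1. *It contains $x$ and the parameters.* The element $x$ has exponent $1$. A monomial of $\mathbb E_{m-1}$ is $\ell_{m-1}^re^g=e^{r\ell_m+g}$, which has exponent $0$.
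2. *It is closed under $\exp$.* Write $u\in\mathcal R$ as $g+c+\epsilon$, as in Fact 2(c). Then $\epsilon\in\mathcal R$ and $e^g$ has exponent $0$. Hence $e^u=e^ge^c\sum_j\epsilon^j/j!\in\mathcal R$.
3. *It is closed under softmax.* Subtract the largest argument from all arguments. The denominator is then an element of $\mathcal R$ between $1$ and $K$. It equals $c(1+\epsilon)$, with $c\ge1$ real and $\epsilon\in\mathcal R$ infinitesimal. The geometric series inverts it in $\mathcal R$.

Thus $f(x)\in\mathcal R$, and every monomial of $xf(x)$ has exponent at least $1$. In particular, its largest monomial is not $1$. So $xf(x)$ is zero, infinitesimal or infinite, which contradicts $\eta\le|xf(x)|\le1/\eta$. ∎

*Proof of Thm. 3.* Take any sequence of single-seed $n$-call samplers and intervals $[L_i,\Lambda_iL_i]$, with $L_i\ge1$ and $\Lambda_i\to\infty$. It suffices to find a subsequence, and points $D_i$ in these intervals, along which the lower limits of TV and KL are at least $1-\pi_{\max}$ and $\log(1/\pi_{\max})$.

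**Choosing the separation.** Induction on (1) and (6) shows that every query, and the output $Y$, has the form
$$(\text{scalar})\,z+D\sum_j(\text{scalar})\sum_kw_k^{(j)}\mu_k.$$
Here $z$ is the seed, $w^{(j)}$ is the softmax in call $j$, and the scalars do not depend on $D$ or $z$. Let $\beta_i$ be the coefficient of $z$ in $Y$. Put $B_i=\max(1,|\beta_i|)$ and
$$e_k(D,z)=Y-D\mu_k-\beta_iz.$$
For fixed $z$, each coordinate of $e_k/B_i$ equals $Df(D)$ for a circuit $f$.

Draw $D$ log-uniformly from $[\sqrt{\Lambda_i}L_i,\Lambda_iL_i]$, independently of $Z$. By Lem. 2 and Fubini's theorem, the probability that some coordinate of some $e_k(D,Z)/B_i$ has modulus in $[\eta,1/\eta]$ is at most $2dKC/\log\Lambda_i$. This tends to $0$ for each fixed $\eta$. We can therefore choose $\eta_i\to0$ and $D_i\to\infty$ in these intervals so that, with probability tending to $1$, every $k$ satisfies
$$\|e_k(D_i,Z)\|_\infty<\eta_iB_i\quad\text{or}\quad\|e_k(D_i,Z)\|_\infty>B_i/\eta_i.\tag{12}$$

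**Passing to the limit.** Let $\Psi_i(y)=(k,\,y-D_i\mu_k)$, where $D_i\mu_k$ is a mode nearest to $y$. Regard its values as points in the one-point compactification of $\{1,\dots,K\}\times\mathbb R^d$. Under $p_{D_i}$, the law of $\Psi_i$ converges weakly to $\bar p=\pi\otimes\mathcal N(0,I_d)$.

Pass to a subsequence with $\beta_i\to\beta\in[-\infty,\infty]$. We show that, along a further subsequence, the law of $\Psi_i(Y)$ converges to a law $\bar q$ carried by a set of $\bar p$-measure at most $\pi_{\max}$.

*Case $|\beta|=\infty$.* For large $i$ we have $Y-D_i\mu_k=\beta_i(Z\pm e_k/B_i)$. By (12), this tends to infinity in probability for every $k$. So $\bar q$ is the point mass at infinity.

*Case $|\beta|<\infty$.* Now $B_i$ is bounded. Define
$$U_k^i=\{z:\|e_k(D_i,z)\|_\infty<1\}.$$
These sets are disjoint for large $i$, because $e_k-e_l=D_i(\mu_l-\mu_k)$. By Fact 1, each axis-parallel line meets them in a uniformly bounded number of intervals. Their indicators therefore have uniformly bounded variation on every fixed cube. By compactness of BV in $L^1_{\rm loc}$, a subsequence converges almost everywhere to the indicators of disjoint Borel sets $U_k$.

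By (12), $\Psi_i(Y)$ converges in probability to $(k,\beta Z)$ on $\{Z\in U_k\}$, and to infinity elsewhere. Thus $\bar q$ is carried by
$$H=\{\infty\}\cup\bigcup_k\big(\{k\}\times\beta U_k\big).$$
The sets $\beta U_k$ are disjoint if $\beta\ne0$, and null if $\beta=0$. In either case,
$$\bar p(H)=\sum_k\pi_k\,\mathbb P(Z\in\beta U_k)\le\pi_{\max}.$$

In both cases we obtain $\mathrm{TV}(\bar q,\bar p)\ge1-\pi_{\max}$ and $\mathrm{KL}(\bar q\,\|\,\bar p)\ge\log(1/\pi_{\max})$. Neither divergence increases under $\Psi_i$, and both are jointly lower semicontinuous under weak convergence. This proves the theorem. ∎

### A.5 Proof of Prop. 1: Lower bound for Euler schedules

We may assume $c>0$, since otherwise the output is a point mass. By (6), step $j$ of (2) has the form
$$x\mapsto\alpha_jx+\beta_jD\tanh(\gamma_jDx),$$
with positive constants that do not depend on $D$. The output $Y_D(z)$ is therefore odd and strictly increasing in $z$. For $z>0$, every iterate is positive and nondecreasing in $D$.

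Fix $z_0>0$ with $\mathbb P(|Z|\le z_0)=1/4$. Unrolling the steps gives
$$Y_D(z_0)=bz_0+Df(D),\qquad f(D)=\sum_{j=1}^nc_j\tanh y_j(D),$$
where $b,c_j>0$ do not depend on $D$, and $y_j(4D)\ge4y_j(D)>0$.

**What accuracy requires.** Put $y=Y_D(z_0)$, so that $q_D([-y,y])=1/4$. With $\Phi$ the standard normal distribution function, the TV bound gives
$$\Phi(y-D)-\Phi(-y-D)\in[0.2,\,0.3].$$
Since $\Phi(-y-D)\le\Phi(-4)<0.001$, it follows that $D-y\in[\frac12,1]$. With $a=bz_0+\frac12$, we get $D(1-f(D))\in[a,2a]$.

Let $m=\lfloor\log_4\Lambda\rfloor$ and $D_i=4^iL$. For $0\le i<m$, define
$$J_{ji}=\frac{c_jD_i}a\big(\tanh y_j(D_{i+1})-\tanh y_j(D_i)\big)\ge0.$$
Then
$$\sum_jJ_{ji}=\frac{D_i}a\big(f(D_{i+1})-f(D_i)\big)\in[\tfrac12,2].\tag{13}$$
In particular, every $J_{ji}$ is at most $2$.

**What one step can supply.** Fix $j$. Write $v_i=y_j(D_i)$ and $\delta_i=\tanh v_{i+1}-\tanh v_i$, so that $J_{j,i+1}/J_{ji}=4\delta_{i+1}/\delta_i$.

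- Suppose $v_{i+1}\le\frac12$. The ratio $\tanh(4v)/\tanh v=4/[(1+\tanh^2v)(1+\tanh^22v)]$ is decreasing and exceeds $2$ at $v=\frac12$. Hence $\delta_{i+1}\ge\tanh v_{i+1}\ge\delta_i$, and $J_{j,i+1}\ge4J_{ji}$.
- Suppose $v_i\ge\frac12$. Then $(1-\tanh v_i)/(1-\tanh v_{i+1})\ge e^{6v_i}/2>9$. Hence $\delta_{i+1}\le1-\tanh v_{i+1}\le\delta_i/8$, and $J_{j,i+1}\le J_{ji}/2$.

These cases cover an initial and a final block of indices, and at most one index lies between them. Summing the two geometric series gives $\sum_iJ_{ji}\le\frac83+2+4<9$. Together with (13), this yields $m/2\le9n$. ∎

## B PRELIMINARIES: THE REAL EXPONENTIAL FIELD

The following published results are used only in §A.4. Write $\mathbb R_{\exp}=(\mathbb R,+,\cdot,<,\exp)$. A set is *definable* if a first-order formula in this structure, with real parameters, describes it.

**Fact 1 (Uniform finiteness; Wilkie, 1996; van den Dries, 1998, Ch. 3).** *If $U\subset\mathbb R^p\times\mathbb R$ is definable, then the number of connected components of $\{x:(\vartheta,x)\in U\}$ is bounded uniformly in $\vartheta\in\mathbb R^p$.*

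**Fact 2 (Transseries; van den Dries et al., 1997; see also Aschenbrenner et al., 2017, App. A).** *There is an ordered exponential field $\mathbb T\supset\mathbb R$ with the following properties.*

*(a) Every first-order sentence with real parameters has the same truth value in $\mathbb T$ as in $\mathbb R_{\exp}$.*

*(b) Its elements are formal series with real coefficients over an ordered group of monomials, with reverse well-ordered support. A nonzero element is infinite, infinitesimal or neither according as its largest monomial is greater than, less than or equal to $1$. A series is called purely infinite if all its monomials exceed $1$; this includes $0$.*

*(c) Every element is uniquely $g+c+\epsilon$, with $g$ purely infinite, $c$ real and $\epsilon$ infinitesimal. Its exponential is $e^ge^c\sum_j\epsilon^j/j!$, and $e^g$ is a monomial.*

*(d) There are positive infinite monomials $\ell_0>\ell_1>\cdots$ with $\ell_{m-1}=e^{\ell_m}$. The field $\mathbb T$ is the increasing union of the exponential subfields $\mathbb E_m$ of logarithm-free series in $\ell_m$. Each $\mathbb E_m$ is closed under the decomposition in (c), and under substituting infinitesimals into real power series. Each of its monomials is uniquely $\ell_m^re^g$, with $r\in\mathbb R$ and $g\in\mathbb E_m$ purely infinite.*

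## C RELATED WORK

**Samplers on Gaussian Targets.** Pierret and Galerne (2025) compute exact errors for particular ODE and SDE schemes, and Kim et al. (2026) do so for FM and TM. Liu (2026) treats denoiser calls as resolvents. He gives shared-seed and independent-seed samplers with the same order of query bound.

The closest work to §3 is Becker et al. (2026). They connect flow schedules to Zolotarev's approximation of the square root, and obtain worst-case optimality results over a spectral interval, including for oblivious score-span algorithms. Levy and Elad (2026) adjust a schedule to sample a given Gaussian exactly. Decoupling evaluation times from step sizes is used in practice by Tong et al. (2025). The rational viewpoint and the fast rates it yields are thus known. Thm. 1 and Cor. 1 add a comparison with each individual sampler on all Gaussians at once, with no loss in constants or calls, and they identify the whole Pareto front.

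**Approximation Theory.** The interpolants (4) go back to Newman (1964). Trefethen and Halpern (1986) relate interpolation of the square root to interlacing zeros and poles. The factorization (9) is the classical Markov–Lukács representation of a polynomial that is nonnegative on a half-line. Our comparison of denominators is an extremal argument of the kind developed in Karlin and Studden (1966).

**Noise and Multimodality.** Xu et al. (2023) explain the benefit of noise through the contraction of accumulated errors. The closest work to §4 is Salmona et al. (2022), who show that a deterministic generator needs a large Lipschitz constant to fit separated modes. Thm. 3 allows any Lipschitz constant and bounds only the number of calls. The use of definability to study sigmoidal networks is due to Macintyre and Sontag (1993).
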